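# Global Convergence and Rate of the Guaranteed Convergence Particle Swarm Optimiser on Smooth Functions with Non-degenerate Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Guaranteed Convergence Particle Swarm Optimiser (GCPSO) of Van den Bergh and Engelbrecht perturbs only its best particle, and has been regarded as a local search algorithm. This paper studies the unmodified algorithm, with its fixed positive lower bound on the perturbation radius. It is proved to converge almost surely to the *global* minimum of every $C^2$ function on $\mathbb R^n$ that tends to infinity and whose local minimisers are non-degenerate and do not accumulate. The result covers every dimension, every swarm of at least two particles, generic initial states, and a region of parameters containing the standard values. If the global minimiser is also unique, the error after $t$ iterations is almost surely $\exp(-\Theta(\sqrt t))$. The results are asymptotic and assume exact arithmetic.

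**Keywords:** Particle swarm optimisation, GCPSO, global convergence, rate of convergence, products of random matrices

## 1. Introduction

The particle swarm optimiser (PSO) of Kennedy and Eberhart [9] moves a population of *particles* through the search space. Each particle is pulled towards its *personal best position* and towards the *global best position* of the swarm. The random part of the motion is proportional to the distances from these two points, so a contracting swarm can come to rest away from any minimiser.

The GCPSO [1, 2] counters this by letting the best particle sample from a cube whose adaptive radius is bounded away from zero. The main result of Van den Bergh and Engelbrecht [2] is that the GCPSO converges to a local minimum if the initial sublevel set is convex and compact, or splits into such pieces. They give no rate for the GCPSO. They also state, without proof, that it cannot guarantee a global minimum, and add random particles or restarts for that purpose.

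This paper strengthens their theorem in three ways, for swarms of at least two particles and parameters in a region containing the standard ones.

1. Convexity is unnecessary. Convergence to the value of a local minimum holds for every continuous function that tends to infinity.
2. If the function is also $C^2$, its local minimisers are non-degenerate and do not accumulate, and the initial state is generic, then the GCPSO converges to the global minimum. No restarts are needed, however small the lower bound on the radius.
3. If, in addition, the global minimiser is unique, the number of iterations needed to reach error $\epsilon$ is almost surely $\Theta(\log^2(1/\epsilon))$ as $\epsilon\to0$.

The last two results come from what happens to the best particle after it is overtaken. It then follows the ordinary PSO rule, but starts with the displacement given to it by the perturbation. With positive probability this displacement is amplified enough to reach any other basin. Usually it decays, and the particle passes through every length scale on its way back. At distance $r$ from the minimiser, the return takes about $\log(1/r)$ iterations and gains a constant factor.

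Section 2 defines the algorithm, and Section 3 reviews earlier results. The conditions and theorems are stated in Section 4. Local convergence is proved in Section 5, global convergence in Section 6, and the rate in Section 7. One longer proof is deferred to Appendix A.

## 2. Guaranteed Convergence PSO

A swarm of $h$ particles minimises $f:\mathbb R^n\to\mathbb R$. Particle $i$ has position $x_{i,t}$, velocity $v_{i,t}=x_{i,t}-x_{i,t-1}$ and personal best $y_{i,t}$. The initial velocity defines $x_{i,-1}$, and $y_{i,0}=x_{i,0}$. The particle $\tau_t$ holding the global best $\hat y_t=y_{\tau_t,t}$ is the *leader*, and the others are *followers*. Write $F_t=f(\hat y_t)$.

Step $t$ leads from time $t$ to time $t+1$. In each coordinate $j$, a follower moves by

$$x_{ij,t+1}=x_{ij,t}+wv_{ij,t}+\phi_1(y_{ij,t}-x_{ij,t})+\phi_2(\hat y_{j,t}-x_{ij,t}),\tag{1}$$

where $\phi_1\sim U(0,c_1)$ and $\phi_2\sim U(0,c_2)$. These numbers are drawn independently for all $i,j,t$, whether or not they are used. The leader moves by

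$$x_{\tau,t+1}=\hat y_t+wv_{\tau,t}+\rho_tu_t,\tag{2}$$

with independent $u_t$ uniform on $[-1,1]^n$. Step $t$ is a *success* if $F_{t+1}<F_t$, and a *failure* otherwise. A success is *won* by particle $\tau_{t+1}$. Figure 1 gives the complete step, in which $s_c,f_c\ge0$ are integers and $\epsilon_m>0$ is fixed.

> 1. Move the followers by (1) and the leader by (2).
> 2. Replace each personal best that has been strictly improved.
> 3. On a success, make a particle with the best new position the leader.
> 4. Double $\rho$ if the last $s_c+1$ steps were successes. Halve $\rho$ if the last $f_c+1$ steps were failures and $\rho>\epsilon_m$.

Figure 1. One step of the GCPSO of [2].

It is assumed that $\rho_0\ge\epsilon_m$, so that $\rho_t\ge\epsilon_m/2$ for all $t$.

## 3. Particle Trajectories and Earlier Convergence Results

Clerc and Kennedy [6] studied deterministic trajectories with fixed attractors. Poli [11] determined when the first two moments of the stochastic trajectory are stable. Herrmann *et al.* [7] described stability through products of random matrices, a description also used here. Stability alone says nothing about the quality of the limit. Lehre and Witt [10] proved that the original PSO can stagnate, and Raß *et al.* [12] explained stagnation, under modelling assumptions, by an imbalance between coordinates.

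The local convergence proof in [2] uses the criteria of Solis and Wets [15]. Bonyadi and Michalewicz [3] obtained local convergence for another perturbed velocity rule. Schmitt and Wanka [14] obtained it for the original PSO in one dimension, and for a PSO with forced moves in any dimension. Their use of favourable finite sequences of random numbers to rebuild a swarm's momentum is a precursor of Lemmas 6.1 and 6.4.

Global results are known for other algorithms. Choi *et al.* [5] add noise whose density is positive on the whole domain, much as the random particles of [2] do. Huang *et al.* [8] and Borghi *et al.* [4] reach a neighbourhood of the global minimiser in regularised models, by way of a mean-field limit.

The closest result on rates is due to Witt [17]. It gives $O(n\log(1/\epsilon))$ iterations on the Sphere function for a one-particle GCPSO in which the radius shrinks with the error and the velocity plays no role. Schmitt [13] proved a linear rate for the original PSO on one-dimensional unimodal functions. None of these results gives global convergence, or a rate, for the algorithm of Figure 1 with several particles.

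## 4. Conditions for Convergence

Equation (1) can be written as

$$\binom{x_{ij,t+1}}{x_{ij,t}}=A_{ij,t}\binom{x_{ij,t}}{x_{ij,t-1}}+\binom{\phi_1y_{ij,t}+\phi_2\hat y_{j,t}}{0},\qquad A_{ij,t}=\begin{pmatrix}\theta&-w\\1&0\end{pmatrix},\tag{3}$$

where $\theta=1+w-\phi_1-\phi_2$. For $w>0$ these matrices and their inverses are uniformly bounded.

**Parameter condition:** *$h\ge2$, $0<w<1$, $c_1>2(1-w)$ and $c_2>1$. Moreover, there are $p\in(0,1]$, $q<1$ and $C$ such that independent copies $A_1,A_2,\dots$ of the matrix in (3) satisfy*

$$E\|A_k\cdots A_1\|^p\le Cq^k\quad\text{for all }k.\tag{4}$$

No restriction is placed on $s_c$, $f_c$ or $\epsilon_m$. The values $w=0.729844$ and $c_1=c_2=1.4961798$ used in [2] satisfy the condition. To check (4), let $Q(z,z')=z^2-2bzz'+0.57z'^2$ with $b=wE\theta/(1+w)$. Here $E\theta\approx0.2337$ and $E\theta^2\approx0.4277$, and direct expansion gives
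$$E\,Q(\theta z-wz',z)\le Q(z,z')-0.03(z^2+z'^2).$$
Since $Q$ is positive definite, (4) holds with $p=1$.

**Function condition:** *$f$ is $C^2$ and tends to infinity at infinity. Its Hessian is positive definite at every local minimiser, and each bounded set contains finitely many local minimisers.*

**Initial condition:** *$\hat y_0$ is not a local minimiser, and $x_{ij,0}\ne\hat y_{j,0}$ for every follower $i$ and every $j$.*

Every Morse function tending to infinity satisfies the function condition. Under that condition, independent uniform initial positions satisfy the initial condition almost surely. The initial state is regarded as fixed from now on.

**Theorem 4.1. Local convergence:** *Under the parameter condition, let $f$ be continuous and tend to infinity. Then almost surely $F_t$ converges to the value of $f$ at a local minimiser.*

**Theorem 4.2. Global convergence:** *Under all three conditions, $F_t\to\min f$ almost surely.*

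**Theorem 4.3. Rate:** *Under all three conditions, suppose that the global minimiser is unique. Then there are constants $0<c<C$ such that, almost surely, for all sufficiently large $t$,*
$$e^{-C\sqrt t}\le F_t-\min f\le e^{-c\sqrt t}.$$

The followers are essential to this rate. If $h=1$, every sample has density at most $\epsilon_m^{-n}$. Hence $P(F_t-\min f\le\epsilon)\le Ct\epsilon^{n/2}$ for small $\epsilon$.

### 4.1. Notation and standard facts

The symbol $|\cdot|$ is the maximum norm. The positive constants $c,C$ may change from line to line. They may depend on $f$, $n$, $h$, the parameters, the initial state and previously fixed constants, but not on time. Personal bests stay in the compact set $L_0=\{f\le\max_if(x_{i,0})\}$.

Let $\mathcal F_t$ be the history up to time $t$. Let $\mathcal G_t$ also contain the numbers $\phi$ of step $t$, but not $u_t$. Statements about a time $t$ are conditional on $\mathcal F_t$ unless indicated otherwise, and apply equally at stopping times. Step $t$ is a *challenge* if some follower lands in $\{f<F_t\}$. This event belongs to $\mathcal G_t$.

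The *size* of particle $i$ is $X_{i,t}=\max(|x_{i,t}|,|x_{i,t-1}|)$. Put $H_t=\max(1,\rho_t,\max_iX_{i,t})$. Time $t$, or a challenge at step $t$, is *$B$-tame* if $\rho_t\le B$ and $X_{\tau_t,t}\le B$.

The leader obeys the analogue of (3) with $\theta=w$, whose matrix has spectral radius $\sqrt w$. Thus, if particle $i$ leads in steps $t,\dots,s-1$,

$$X_{i,s}\le C\Big(1+X_{i,t}+\max_{t\le t'<s}\rho_{t'}\Big).\tag{5}$$

In particular there is $C_*$ such that a $B$-tame state, $B\ge1$, stays $C_*B$-tame as long as there has been no challenge and there have been at most two successes.

For a block of $k_1$ steps, let $N$ be the largest norm among the $hn$ products of the matrices (3) over the block and the $k_1$-th power of the leader's matrix. The variable $\log N$ is bounded. By (4) and Jensen's inequality, $k_1$ and $\zeta>0$ can be fixed so that

$$E\log(N+\zeta)\le-1.\tag{6}$$

Two martingale theorems are used [16]. Lévy's zero–one law states that $P(A\mid\mathcal F_t)\to1_A$ almost surely for every event $A$ determined by the run. The strong law states that a square-integrable martingale satisfies $M_t=o(\langle M\rangle_t)+O(1)$ almost surely. Applied along residue classes modulo $k$, it shows that events $A_s\in\mathcal F_{s+k}$ satisfy

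$$\sum_{s<t}1_{A_s}=(1+o(1))\sum_{s<t}P(A_s\mid\mathcal F_s)+O(1)\quad\text{almost surely}.\tag{7}$$

## 5. Local Convergence of the GCPSO

This section uses only the hypotheses of Theorem 4.1. Define the *width* of a follower in coordinate $j$ as
$$\sigma_{ij,t}=\max\big(c_1|y_{ij,t}-x_{ij,t}|,\ c_2|\hat y_{j,t}-x_{ij,t}|\big),$$
and that of the leader as $2\rho_t$. After conditioning on all but one random number per coordinate, $x_{i,t+1}$ is uniform on a box with sides $\sigma_{ij,t}$.

**Lemma 5.1.** *(a) The probability that $i\ne\tau_{t+1}$ and $\sigma_{ij,t+1}<\delta\sigma_{ij,t}$ is at most $2\delta$.*

*(b) If $i=\tau_t$, $k\ge1$ and the set $D$ is determined by $\mathcal G_t$, then $P(x_{i,t+k}\in D\mid\mathcal G_t)\le C^k\operatorname{vol}(D)^{1/(2n)}$.*

**Proof:** (a) If $i\ne\tau_{t+1}$, then $\hat y_{t+1}$ is the best of $\hat y_t$ and the new positions of the other particles. That point is conditionally independent of $x_{i,t+1}$, and $\sigma_{ij,t+1}\ge|\hat y_{j,t+1}-x_{ij,t+1}|$. This gives the bound. For $i=\tau_t$ it also holds given $\mathcal G_t$.

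(b) Put $\sigma_s=\min(1,\min_j\sigma_{ij,s})$. Part (a) and the lower bound on $\rho$ show that each step multiplies the expectation of $\sigma_s^{-1/2}$ by at most $C$. Also $\sigma_t\ge c$, and
$$P(x_{i,s+1}\in D\mid\mathcal F_s)\le\min(1,\operatorname{vol}(D)\sigma_s^{-n})\le\operatorname{vol}(D)^{1/(2n)}\sigma_s^{-1/2},$$
with $\mathcal G_t$ in place of $\mathcal F_s$ when $s=t$. Take $s=t+k-1$. ■

Let $R_{t,k}$ be the event that particle $\tau_t$ lands in $\{f<F_t\}$ at one of the times $t+1,\dots,t+k$.

**Lemma 5.2.** *For each $k$, both $P(R_{t,k}\mid\mathcal G_t)$ and $P(R_{t,k}\mid\mathcal F_t)$ tend to zero almost surely.*

**Proof:** Put $V(a)=\operatorname{vol}\{f<a\}$. The set of $x$ with $f(x)<F_t$ and $V(f(x))\ge V(F_t)-\delta$ has volume at most $\delta$. By Lemma 5.1, either conditional probability is therefore at most $kC^k\delta^{1/(2n)}$ plus the conditional probability that $V(F_t)-V(F_{t+k})>\delta$. The sum of the latter terms over $t$ has expectation at most $kV(F_0)/\delta$, so they tend to zero. Let $\delta\to0$. ■

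**Lemma 5.3.** *Almost surely the successes have density zero. For some constant $B_0$, the times with $H_t\le B_0$ almost surely have positive lower density.*

**Proof:** By Lemma 5.2 and (7), the times at which $R_{t,k}$ occurs have density zero. If the winner of step $s$ wins again within $k$ steps, then $R_{s+1,k}$ occurs. The successes thus have upper density at most $h/k$ for every $k$.

The number of halvings of $\rho$ exceeds the number of doublings by at most a constant. Every step with $\rho_t>\epsilon_m$ is a halving unless one of the last $f_c+1$ steps was a success. So these steps also have density zero.

Divide time into blocks of $k_1$ steps. Every block multiplies $H$ by at most $C$. A block with no success and with $\rho\le\epsilon_m$ takes $H$ to at most $NH+C$. This is at most $(N+\zeta)H$ when $H>B_0$, for a suitable $B_0\ge1$. After $M$ blocks, of which $M'$ start with $H\le B_0$, the law of large numbers and (6) give
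$$0\le\log H\le-M+o(M)+CM'.\qquad■$$

**Lemma 5.4.** *For each $B$ there are $k$ and $c>0$ such that, at a $B$-tame time $t$, the probability of a success among steps $t,\dots,t+k$ is at least*
$$c\operatorname{vol}\{x:|x-\hat y_t|\le\epsilon_m/4,\ f(x)<F_t\}.$$
*This also holds for $h=1$.*

**Proof:** Until a success occurs, the leader's displacement $e=x-\hat y$ obeys the stable recursion $e_{s+1}=w(e_s-e_{s-1})+\rho_su_s$, with $\rho_s\le B$. Choose $k$ large. With probability at least $c$, the first $k$ vectors $u_s$ are so small that, barring a success, the momentum at time $t+k$ is at most $\epsilon_m/4$. The next sample then has density at least $(2B)^{-n}$ on the stated cube. ■

**Proof of Theorem 4.1:** By Lemma 5.3 and (7), the probability in Lemma 5.4 tends to zero along a sequence of $B_0$-tame times. Let $z$ be a limit point of $\hat y_t$ along this sequence, so that $F_t\downarrow f(z)$. The open set $\{x:|x-z|<\epsilon_m/8,\ f(x)<f(z)\}$ has volume zero, and is therefore empty. ■

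## 6. Global Convergence of the GCPSO

All three conditions are assumed from here on. By Lemma 5.1(a), all widths are almost surely positive. Positions after time zero therefore have densities, and almost surely no $\hat y_t$ is a local minimiser.

Write $\Psi(x)=\min_j|\partial_jf(x)|$. There is $L$ such that

$$f(x+e)\le f(x)+\nabla f(x)\cdot e+\tfrac L2\sum_je_j^2\qquad(x\in L_0,\ |e|\le1).\tag{8}$$

### 6.1. The leader is challenged infinitely often

The *frozen motion* of a follower from time $t$ is its motion under (1) with $\hat y$ held at $\hat y_t$ and its personal best updated as usual. It agrees with the true motion up to and including the next successful step. Define the follower's *amplitudes* as
$$a_j=\max\big(|x_{ij,t}-\hat y_{j,t}|,\ |x_{ij,t-1}-\hat y_{j,t}|,\ |y_{ij,t}-\hat y_{j,t}|\big).$$

**Lemma 6.1.** *There are $k_2$, $\delta_0>0$ and $c>0$ such that, under the frozen motion, the law of $x_{i,t+k_2}-\hat y_t$ dominates $c$ times the uniform law on $\prod_j[-\delta_0a_j,\delta_0a_j]$.*

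**Proof:** Normalise each coordinate so that $\hat y=0$ and $a_j=1$. Let $b_s=(x_s-wx_{s-1})/(1-w)$. If $\phi_1=\phi_2=0$ from time $s$ onwards, then $x$ converges geometrically to $b_s$. In general,
$$b_{s+1}=b_s+\frac{\phi_1(y_s-x_s)-\phi_2x_s}{1-w}.$$

Fix a small $\beta>0$. If the width at time $t$ is at least $4\beta$, then $|b_{t+1}|\ge\beta$ with probability at least $1/2$. Otherwise $x_t$ and $y_t$ are $O(\beta)$, so $|x_{t-1}|=1$ and $|b_{t+1}|\ge\beta$ surely. Thus $|b_{t+1}|\ge\beta$ in all coordinates with probability at least $2^{-n}$.

Put $\delta_0=\beta\min(1,c_2-1)/4$. Take $k_2$ large, and require all $\phi$ in the next $k_2-2$ steps, and $\phi_1$ in the last step, to be sufficiently small. This has probability at least $c$. The value $y_s$ stays bounded whatever updates occur. The last step therefore starts with $\beta/2\le|x|\le C$, and ends at $(1-\phi_2)x$ plus a term of modulus at most $\delta_0$ that does not involve this $\phi_2$. Since $c_2>1$, the end point has density at least $c$ on $[-\delta_0,\delta_0]$, independently in each coordinate. ■

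**Lemma 6.2.** *Let $a$ be the value of $f$ at a local minimiser in $L_0$. Let $U$ be a union of small disjoint open cubes, centred at the local minimisers with that value, on which the Hessian is uniformly positive definite. For each $B\ge1$ there is $c>0$ with the following property.*

*Suppose that $H_t\le B$, $\hat y_t\in U$ and $F_t=a+r^2$ with $r>0$ small. Then, with probability at least $c$, one of the next two successes is a challenge or moves $\hat y$ out of $U$, and all sizes before that step are at most $r^{-(n+1)/p}$.*

**Proof:** The set $D=U\cap\{f<F_t\}$ lies within $Cr$ of the centres, and contains a cube of side $cr$ about each. On $U$, the derivative $\partial_jf$ increases at rate at least $c$ along the $j$-th axis. Hence $D'=D\cap\{\Psi\le\delta r\}$ has volume at most $C\delta r^n$.

Consider the *solo run* of the leader, which uses the same $u_s$ but has no followers. It agrees with the true run until the first challenge. By Lemma 5.4, its first success takes at most $Cr^{-n}$ steps in expectation. Each sample has density at most $\epsilon_m^{-n}$. So, for small fixed $\delta$, with probability at least $1/2$ this success occurs within $Cr^{-n}$ steps and avoids $D'$. The next $T=\lceil r^{-n}\rceil$ samples avoid $D$ with probability at least $(1-Cr^n)^T\ge c$.

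Condition on a sequence $(u_s)$ with these properties. If the solo best leaves $U$ by the end of the $T$ steps, the first assertion holds. Otherwise it rests throughout these steps at a point where $\Psi>\delta r$.

By (3) and (4), until the first challenge the size of a follower at time $s$ is bounded by a function $Y_s$ of its own matrices, with $EY_s^p\le C$. Fix a follower, and $B'$ with $P(Y_s>B')\le1/2$ for all $s$. By (8), a displacement $e$ improves on the resting point if each $e_j$ has the sign opposite to $\partial_jf$ and $0<|e_j|\le\delta r/L$. From a state of size at most $B'$, Lemma 6.1 therefore gives a challenge within $k_2$ steps with probability at least $cr^n$.

Let $\pi$ be the probability of a challenge by the end of the $T$ steps. Summing over disjoint blocks of $k_2$ steps gives
$$\pi\ge\lfloor T/k_2\rfloor\,(1/2-\pi)\,cr^n,$$
so $\pi\ge c$. Finally, by Markov's inequality, some $Y_s$ exceeds $r^{-(n+1)/p}$ within $Cr^{-n}$ steps with probability at most $Cr$. The leader's size is bounded by (5). ■

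**Lemma 6.3.** *For some constant $B$, there are almost surely infinitely many $B$-tame challenges.*

**Proof:** Take $B=C_*^2B_0$, and consider the event that there are only finitely many. After a $C_*B_0$-tame time, the first success is either a $B$-tame challenge or is won by the leader. By (7) and Lemma 5.2, the probability in Lemma 5.4 tends to zero along all $C_*B_0$-tame times. As in the proof of Theorem 4.1, every limit point of $\hat y_t$ along these times is a local minimiser.

So $\lim F_t$ is one of finitely many values $a$, and $\hat y_t$ lies in the corresponding set $U$ at all late $C_*B_0$-tame times. Lemma 6.2 then applies at all late times with $H_t\le B_0$, of which there are infinitely many. By Lévy's law, there are arbitrarily late $B$-tame challenges or arbitrarily late $C_*B_0$-tame times with $\hat y_t\notin U$. Both are contradictions. ■

### 6.2. A deposed leader can reach any basin

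**Lemma 6.4.** *For each $B$ there is $k$ with the following property. If $|z|\le B\max(|z_0|,|z_{-1}|)$, then some $\phi^{(0)},\dots,\phi^{(k-1)}\in[0,c_1]$ give $z_k=z$ in the recursion $z_{s+1}=(1+w-\phi^{(s)})z_s-wz_{s-1}$.*

**Proof:** Normalise the maximum to one, and put $b_s=(z_s-wz_{s-1})/(1-w)$. Then $b_{s+1}=b_s-\phi^{(s)}z_s/(1-w)$. If $b_0=0$, then $z_0\neq0$ and one step makes $b\ne0$.

Use zero controls until $z_s/b_s$ is close to one, and then use $c_1$ once. This multiplies $b$ by a number close to $1-c_1/(1-w)<-1$. Repetition gives one finite control sequence ending with $b>B+1$ and another ending with $b<-B-1$.

The same sequences work for nearby initial values, so finitely many suffice by compactness. Pad them with zeros to a common length $k$ at which $z_k>B$ and $z_k<-B$ respectively. The intermediate value theorem on $[0,c_1]^k$ finishes the proof. ■

**Proof of Theorem 4.2:** Fix $a>\min f$ and a cube $D$ about a global minimiser on which $f<a$. Let step $t$ be a $B$-tame challenge with $F_t>a$. Condition on $\mathcal G_t$ and put $i=\tau_t$.

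With probability at least $2^{-n}$, every coordinate of $x_{i,t+1}-\hat y_t$ has modulus at least $\epsilon_m/4$. The size of particle $i$ is then at most $C$. Until it lands in $\{f<F_t\}$, it is a follower with personal best $\hat y_t$.

Apply Lemma 6.4 to each coordinate of $x_i-\hat y_t$, aiming at the centre of $D$. With probability at least $c$, in the next $k$ steps each $\phi_1$ is close to the prescribed control and each $\phi_2$ is close to zero. The global best stays in $L_0$, so the tolerance can be chosen independently of how it moves. The particle then lands in $D$, unless it has entered $\{f<F_t\}$ earlier. In either case $R_{t,k+1}$ occurs.

Thus $P(R_{t,k+1}\mid\mathcal G_t)\ge c$ at every such challenge. Lemmas 5.2 and 6.3 now give $P(\lim F_t>a)=0$. Let $a\downarrow\min f$. ■

## 7. Rate of Convergence

Let the unique global minimiser be the origin, with $f(0)=0$. Put $r_t=\sqrt{F_t}$, and call $\ell_t=\log(1/r_t)$ the *level*. By Theorem 4.2, $\ell_t\to\infty$. All lemmas below concern times at which the level is sufficiently large, depending on the constants in their statements.

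Fix a cube $U$ about the origin, of radius at most $1/2$, on which the Hessian is at least $\mu I$ for some $\mu>0$. Small sublevel sets lie well inside $U$. For $x\in U$,

$$\Lambda^{-1}|x|\le\sqrt{f(x)}\le\Lambda|x|,\qquad c|x|\le|\nabla f(x)|\le C|x|,\tag{9}$$

and $\operatorname{vol}(U\cap\{\Psi\le\delta\})\le C\delta$.

By Lemma 5.1(b), there is $c_0>0$ such that

$$P(R_{t,\lceil c_0\ell_t\rceil}\mid\mathcal G_t)\le r_t^{1/4}.\tag{10}$$

Call this event a *quick return at $t$*. In a period without quick returns, every success is a challenge and changes the leader. Moreover, any $\lceil c_0\ell\rceil$ consecutive steps starting at level at least $\ell$ contain at most $h$ successes, since their winners are distinct.

Lemma 6.1 will be used in the following form. Let $g=\nabla f(\hat y_t)$, $a=\max_ja_j$ and $\delta\le\min(\delta_0,1/a)$. Aim at displacements with signs opposite to $g$ and $\delta a_j/2\le|e_j|\le\delta a_j$. By (8), with probability at least $c\delta^n$ the frozen motion satisfies

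$$f(x_{i,t+k_2})-F_t\le-\tfrac\delta2\sum_j|g_j|a_j+\tfrac{Ln}2\delta^2a^2.\tag{11}$$

### 7.1. The gain of a success

The first lemma shows that a success raises the level by a bounded amount on average.

**Lemma 7.1.** *Fix $k$, and let $\pi_s$ be the probability, given $\mathcal F_s$, of a success among steps $s,\dots,s+k$. There are $\mathcal F_{s+1}$-measurable variables $J_s\ge0$ with $E(J_s+J_s^2\mid\mathcal F_s)\le C\pi_s$ and the following property. If step $s$ is a success, but steps $s-k,\dots,s$ are not all successes, then*
$$\ell_{s+1}-\ell_s\le C+J_{s-k}+\dots+J_s.$$

**Proof:** Fix a particle $i$ and omit its index. Put $d_s=\max_j\sigma_{j,s}$ and, for $0\le b\le k$,
$$z_b(s)=x_s+(w+\dots+w^b)v_s,$$
with $z_0(s)=x_s$. This is the position after $b$ further steps without attraction. For a follower,

$$|v_{s+1}-wv_s|\le2d_s,\qquad|z_b(s+1)-z_{b+1}(s)|\le\frac{2d_s}{1-w}.\tag{12}$$

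Let $\Lambda'$ be large and $\delta$ small, both depending on $k$. Put $m_s=\min(d_s,\delta r_s)$. Define
$$J_{s,i,b}=\log^+\big(m_s/|z_b(s+1)|\big)$$
provided that $|x_{s+1}|\le\Lambda'r_s$ and that either $b=0$ or $i\ne\tau_{s+1}$. Set it to zero otherwise, and let $J_s=\sum_{i,b}J_{s,i,b}$.

*Moments.* It suffices to prove $P(J_{s,i,b}>\xi\mid\mathcal F_s)\le Ce^{-\xi}\pi_s$ for $\xi\ge0$. If $i=\tau_s$ and $b\ge1$, the variable vanishes unless step $s$ is a challenge. Given $\mathcal G_s$, its tail is at most $2e^{-\xi}$, which settles this case.

In the other cases, condition on everything except the uniform number that spreads the widest coordinate over an interval of length $d_s$. The event
$$|z_b(s+1)|<e^{-\xi}m_s,\qquad|x_{s+1}|\le\Lambda'r_s$$
occupies length at most $2e^{-\xi}m_s$. If it is non-empty, then the event
$$|z_b(s+1)|\le2\delta r_s,\qquad|x_{s+1}|\le(\Lambda'+1)r_s$$
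occupies length at least $(1-w)m_s$. It remains to show that this second event has probability at most $C\pi_s$.

For $b=0$ it is a success, by (9). For $b\ge1$, both attractors are within $Cr_s$ of the origin, since $f(y_{s+1})\le f(x_{s+1})$. With probability at least $c$, the particle's next $\phi$ are so small that, barring an earlier success, it lands within $3\delta r_s$ of the origin after $b$ steps. That is a success too.

*The inequality.* Let $i$ win step $s$, and put $r=r_s$. If $|x_{s+1}|>\delta r$, the claim follows from (9). Suppose otherwise, and go backwards from time $s$ as long as $d_{s-b}<\delta r$.

At these times the particle is a follower within $\delta r$ of the global best. If there is any such time, (9) gives $r/\Lambda-2\delta r\le|v_{s+1}|\le(\Lambda+2)r$. By (12), all velocities encountered lie between $r/(2\Lambda)$ and $Cr$, and all positions have norm at most $\Lambda'r$. Since $r/(2\Lambda)>2\delta r$, the global best moved between any two consecutive such times. By hypothesis there is therefore a least $b'\le k$ with $d_{s-b'}\ge\delta r$.

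Put $q_b=|z_b(s-b+1)|$. For every $b\le b'$ the provisos in the definition of $J_{s-b,i,b}$ hold, so
$$\min(d_{s-b},\delta r)\le e^{J_{s-b}}q_b.$$
For $b<b'$, (12) now gives $q_{b+1}\le Ce^{J_{s-b}}q_b$. For $b=b'$, the inequality reads $\delta r\le e^{J_{s-b'}}q_{b'}$. Combining these with $q_0\le\Lambda r_{s+1}$ proves the claim. ■

### 7.2. The wait for a success

A follower may be active only in coordinates in which $f$ is almost stationary, as in [12]. The next lemma bounds the resulting delay in terms of $\Psi$.

**Lemma 7.2.** *Suppose that $\Psi(\hat y_t)\ge e^{-K}$, $K\ge1$, and that some follower has size at most $e^K$ and a sufficiently small personal best value. Then a success occurs within $C_2K$ steps, except with probability $Ce^{-K}$.*

**Proof:** Run the frozen motion until it enters $\{f<F_t\}$. Let $g=\nabla f(\hat y_t)$ and $\Psi=\Psi(\hat y_t)$. At each time let $a$ be the largest amplitude and $G=f(y)-F_t$. The gap $G$ is non-negative and non-increasing. For a large constant $\lambda$, put $\kappa=\min(1,\mu/(4\lambda^2))$. Call a time *ready* if $a\le\lambda|y-\hat y_t|$ or $a\le\Psi/\kappa$. At ready times, $a\le C$.

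Consider a ready time. If $\sum_j|g_j|a_j\ge\kappa a^2$, then (11) gives a success with probability at least $c$. Otherwise $a>\Psi/\kappa$, so $|y-\hat y_t|\ge a/\lambda$. Strong convexity then gives
$$G\ge-\sum_j|g_j|a_j+\frac{\mu a^2}{2\lambda^2}\ge\kappa a^2\ge\Psi^2/\kappa.$$
In this case (11) gives a success or a halving of $G$ with probability at least $c$. There can be at most $CK$ such halvings.

Now take $M$ blocks of $k_1$ steps. Each multiplies $\max(a,\Psi)$ by at most $C$. Consider a block with no ready time, end points included. By (3), centred at $\hat y_t$, its factor is at most $N+C/\lambda$, which is at most $N+\zeta$ for large $\lambda$. The quantity $\max(a,\Psi)$ starts below $Ce^K$ and stays at least $e^{-K}$.

Let $M$ be a large multiple of $K$. By (6) and Hoeffding's inequality, at least $cM$ blocks contain a ready time, except with probability $e^{-cM}$. Select successive ready times at least $k_2$ apart. By the Azuma–Hoeffding inequality, except with probability $e^{-cM}$ they produce a success or at least $cM$ halvings. The latter is impossible. ■

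The next lemma keeps $\Psi$ from becoming too small after a success by a recently perturbed particle. By (4), a constant $C_0$ can be fixed such that a product of $\lfloor C_0\ell/2\rfloor$ matrices has norm at most $e^{-\ell}$ with probability tending to one as $\ell\to\infty$. Call a success at step $s$ *$\ell$-regular* if its winner $i$ is a follower and
$$|x_{ij,s+1}-\hat y_{j,s}|\le\Gamma\sigma_{ij,s}\quad\text{for all }j,\qquad\Gamma=\ell^{7h+8}.$$

**Lemma 7.3.** *There is $C_1\ge1$ such that the following event has probability at most $e^{-\ell/2}$ given $\mathcal G_t$, where $\ell=\ell_t$. There are $M\le\sqrt\ell$ consecutive successes before time $t+\ell^2$ such that:*

- *the first is won by $\tau_t$ within $\lceil C_0\ell\rceil$ steps of $t$;*
- *the others are $\ell$-regular;*
- *the last leaves $\Psi(\hat y)\le e^{-C_1\ell}$.*

**Proof:** Fix $M$, the steps and their winners. There are $e^{o(\ell)}$ choices. Consider the displacement $e=x_{i,s+1}-\hat y_s$ at one of the later steps. On the event in question, $|e_j|\le\min(1,\Gamma\sigma_{ij,s})$. Replace $e_j$ by zero if $\sigma_{ij,s}<e^{-\ell^2}$. Otherwise its conditional density is at most $1/\sigma_{ij,s}$.

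Given $\mathcal F_s$, the law of the modified displacement, restricted by these inequalities, is thus dominated by a fixed product measure $\nu$. Each factor of $\nu$ has a unit atom at zero and density $\Gamma/\max(|e_j|,e^{-\ell^2})$ on $[-1,1]$. The mass of $\nu$ is at most $\ell^C$. By successive conditioning, the restricted law of the sum of the modified displacements is dominated by the convolution power $\nu^{*(M-1)}$, of mass $e^{o(\ell)}$.

The modifications move the final point by at most $\sqrt\ell\,\Gamma e^{-\ell^2}$. The modified final point therefore lies in $D=U\cap\{\Psi\le2e^{-C_1\ell}\}$. By Fubini's theorem and Markov's inequality, the set
$$D'=\{x:\nu^{*(M-1)}(D-x)\ge e^{-\ell}\}$$
has volume at most $e^{(1-C_1)\ell+o(\ell)}$. For large $C_1$, Lemma 5.1(b) shows that the first winner lands in $D'$ with probability at most $e^{-\ell}$. If it lands elsewhere, the rest of the event has probability at most $e^{-\ell}$. Sum over the choices. ■

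### 7.3. The return of a deposed leader

Put $k_0=h(\lceil C_0/c_0\rceil+3)+1$. A *cycle* starts at a stopping time $t_0$. Its *challenge* $t$ is the first challenge at or after step $t_0+k_0+1$, and it ends at time $\bar t=t+\lceil C_0\ell_t\rceil$.

The cycle is *$B$-admissible* if this challenge is $B$-tame and steps $t_0+k_0+1,\dots,t-1$ contain at most one success. It is *productive* if $\tau_t$ wins a step in $[t,\bar t)$ and $F_{\bar t}\le(1-\eta)F_t$.

**Lemma 7.4.** *For all $B$ and $\gamma>0$ there are $\eta,c>0$ with the following property. Let $A\in\mathcal G_t$ be an event on which the cycle is $B$-admissible, with $P(A\mid\mathcal F_{t_0})\ge\gamma$. Then, with probability at least $c$ given $\mathcal F_{t_0}$, the event $A$ occurs and the cycle is productive.*

The proof is given in Appendix A.

### 7.4. Upper bound on the error

Start a cycle at a late time $t_0$ with $H_{t_0}\le B_0$, and let $t_*$ be its challenge. Write $\ell_*=\ell_{t_*}$ and $C_3=(n+1)/p$. Since $H_{t_0+k_0+1}\le C$, and $\hat y$ cannot leave $U$, Lemmas 6.2 and 7.4 apply. With probability at least $c$, the cycle is $B$-admissible for a constant $B$, it is productive, and all sizes at time $t_*$ are at most $e^{C_3\ell_*}$. Call this a *good start*.

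Start a new cycle whenever the previous one ends. Apply Lemma 7.4 to these cycles with $\gamma=1/2$ and the constant $B'$ found below, which depends only on $B$. Each is then either productive or not $B'$-admissible with conditional probability at least $c$.

Call $t\ge t_*$ *punctual* if $t-t_*\le\ell_t^3$. The following events are *mishaps* at time $t$:

1. There is a quick return at $t$, or the event of Lemma 7.3 occurs.
2. A follower with $|x_{i,t}|>1$ lands in $\{f<F_t\}$ in step $t$.
3. For some $j$ and $i\ne\tau_{t+1}$, $\sigma_{ij,t+1}<\ell_t^{-6}\sigma_{ij,t}$.
4. Lemma 7.2 applies with $K=\max\{2C_3\ell_t,\log(1/\Psi(\hat y_t))\}$, but no success occurs within $C_2K$ steps.
5. A cycle starts, and fewer than $c\ell_t^{1/4}$ of the next $\lceil\ell_t^{1/4}\rceil$ cycles are productive or not $B'$-admissible.

At $t_*$ only the first type is counted, and probabilities are taken given $\mathcal G_{t_*}$. Each type has conditional probability at most $C\ell_t^{-6}$. For the second type this holds because the follower has a width of at least $1/2$. For the fifth it follows from the Azuma–Hoeffding inequality, with a small $c$. The others have been bounded above. The probability of a mishap at some punctual time is therefore at most
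$$C\sum_{k\ge0}\max(\ell_*,k^{1/3})^{-6}\le C\ell_*^{-3}.$$
Assume a good start and no such mishap. The rest of the argument is deterministic.

*Bounded radius and sizes.* As long as all times since $t_*$ are punctual, each block of $\lceil c_0\ell_*\rceil$ steps has at most $h$ successes. If it starts with $\rho\le2^h\max(B,\epsilon_m)$, it contains a run of failures long enough to bring $\rho$ down to at most $\epsilon_m$. It therefore ends with $\rho\le2^h\epsilon_m$. Hence $\rho\le4^h\max(B,\epsilon_m)$ throughout.

The leader installed at step $t_*$ starts with size at most $e^{C_3\ell_*}$, and every later one with size at most one. By (5), each deposed leader has size at most $e^{2C_3\ell_*}$. Also by (5), all challenges after the first two are $B'$-tame for a constant $B'$. The first two lie in the initial cycle, so all later cycles are $B'$-admissible.

*Regularity.* Let particle $i$ win step $s\ge t_*+c_0\ell_*$, and suppose that $\ell_s\le2C_1\ell$ for some $\ell\ge\ell_*$. It was a follower during the preceding $h+1$ steps, and one of these, say $s'$, was a failure. In each coordinate, $|v_{s'+1}|\le\sigma_{s'}+\sigma_{s'+1}$. Each later step adds at most twice the current width to $|v|$, and widths fall by a factor of at most $\ell^7$ per step. Thus $|v_s|\le C\ell^{7(h+1)}\sigma_s$, and the success is $\ell$-regular.

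*Induction.* Let $t$ be the challenge of a productive cycle, and put $\ell=\ell_t$. Suppose that all times in $[t_*,t]$ are punctual and that $t-t_*\le C_4\ell^2$, with $C_4$ chosen below. This holds for $t=t_*$. All times up to $t+2\ell^2$ are then punctual.

Follow $\lfloor\sqrt\ell\rfloor$ consecutive successes, beginning with the one won by $\tau_t$. Inductively, each leaves $\Psi(\hat y)>e^{-C_1\ell}$, because the event of Lemma 7.3 does not occur. By (9), the level is then at most $2C_1\ell$. The leader just deposed meets the hypotheses of Lemma 7.2, so the next success comes within $C\ell$ steps. That success is $\ell$-regular and precedes $t+\ell^2$, which continues the induction.

Each cycle in this period contains at most $k_0$ successes and lasts at most $C\ell$ steps. The period therefore covers the next $\lceil(2C_1\ell)^{1/4}\rceil$ cycles, of which at least $c\ell^{1/4}$ are productive. If $t'$ is the challenge of the last productive one, then
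$$\ell_{t'}-\ell\ge c\ell^{1/4},\qquad t'-t\le C\ell^{5/4}.$$
These two constants do not depend on $C_4$. So $C_4$ can be chosen to give $t'-t\le C_4(\ell_{t'}^2-\ell^2)$, and the hypothesis passes to $t'$.

It follows that $s-t_*\le C\ell_s^2$ for all $s\ge t_*$. The event $\{\limsup_s s/\ell_s^2\le C\}$ thus has conditional probability at least $c$ at every late time with $H_{t_0}\le B_0$. By Lemma 5.3 and Lévy's law, it has probability one. This is the upper bound in Theorem 4.3. ■

### 7.5. Lower bound on the error

Since $\ell_t\ge c\sqrt t$ eventually, the probabilities in (10) are summable. For each $T$, the Borel–Cantelli lemma applies to the events of a quick return at a time $t\ge T$ with $\ell_t\ge c\sqrt t$. So there are almost surely only finitely many quick returns. Eventually any $\lceil c_0\ell_t\rceil$ consecutive steps from $t$ contain at most $h$ successes, and the number of successes before $t$ is at most $C\sqrt t$.

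Apply Lemma 7.1 with $k=h$, summing from the first time at which the level is large enough. By (7), $\sum_{s<t}\pi_s\le C\sqrt t$ eventually. The strong law, applied to $\sum_s\big(J_s-E(J_s\mid\mathcal F_s)\big)$, gives $\sum_{s<t}J_s\le C\sqrt t$ eventually. Summing the inequality of Lemma 7.1 over all late successes yields $\ell_t\le C\sqrt t$ for large $t$. This completes the proof of Theorem 4.3. ■

## 8. Conclusions

Under the three conditions of Section 4, the GCPSO is a global optimiser without restarts or random particles. When the global minimiser is unique, its error is $\exp(-\Theta(\sqrt t))$. Convergence is then faster than any power of $t$, but it is not linear.

The results have three limitations. First, no bound is given on the time needed to reach the global basin, and this time may be enormous. Second, the dependence of the constants on $n$ and $h$ is not determined. Third, the rate describes the period after the distance to the minimiser has fallen below $\epsilon_m$. If $\epsilon_m$ is set to machine precision, floating-point runs do not enter that period. The behaviour of a swarm with $\epsilon_m=0$ is not covered.

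## A. Proof of Lemma 7.4

The deposed leader is followed until its displacement has decayed to the scale of the current error. By symmetry, the last coordinate to get there is the steepest one with probability at least $1/n$, and the particle can then win a step.

All probabilities are conditional on $\mathcal F_{t_0}$, and all events are intersected with $A$. Write $i=\tau_t$ and $r=r_t$, and omit the particle index.

**Step 1: the level does not rise much.** By (10), with probability $1-o(1)$ there is no quick return in $[t_0,t_0+k_0+1]$ or in $[t,\bar t]$. The cycle then contains at most $k_0$ successes.

Apply Lemma 7.1 with $k=k_0$. The sum of the $\pi_s$ from $t_0$ up to the $k_0$-th success has expectation at most $k_0(k_0+1)$. So the corresponding sum of the $J_s$ has bounded expectation. By Markov's inequality there is a constant $M$ such that, with probability at least $\gamma/2$, there is no such quick return and

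$$r_{\bar t}\ge r/M.\tag{13}$$

**Step 2: the time of return.** For $s\ge t+2$ let
$$\Pi_{j,s}=A_{j,s-1}\cdots A_{j,t+2},\qquad Q_s=\max_j\|\Pi_{j,s}\|,\qquad Y_s=\sum_{s'=t+2}^s\max_j\|A_{j,s-1}\cdots A_{j,s'}\|,$$
where an empty product is the identity. For a constant $\lambda\ge1$ chosen below, let $S$ be the first $s$ with $Q_s\le\lambda r$. Since $r$ is small, $S>t+2$. For every $\beta>0$,

$$E\sum_{t+2\le s<S}(\lambda r/Q_s)^\beta\le C_\beta,\tag{14}$$

uniformly in $\lambda$ and $r$. Indeed, from the first time that $Q_s/(\lambda r)$ lies in $(2^m,2^{m+1}]$, the expected time remaining until $S$ is at most $C(m+1)$, by (4). Summing $C(m+1)2^{-m\beta}$ over $m\ge0$ gives (14).

The inverses of the matrices are bounded, so $S-s'\ge c\log(Q_{s'}/(\lambda r))$ for $s'<S$. Bound the $p$-th power of the term with index $s'$ in $Y_S$ by the sum over all product lengths allowed by this inequality. By (4), the conditional expectation of that sum is at most $C(\lambda r/Q_{s'})^\beta$ for some $\beta>0$. With (14), this gives

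$$EY_S^p\le C,\tag{15}$$

again uniformly in $\lambda$ and $r$.

Until particle $i$ wins a step, it is a follower whose attractors lie within $\Lambda r$ of the origin. By (3),

$$\binom{x_{j,s}}{x_{j,s-1}}=\Pi_{j,s}A_{j,t+1}\binom{x_{j,t+1}}{x_{j,t}}+O(rY_s).\tag{16}$$

Given $\mathcal G_t$, the coordinates $x_{j,t+1}$ are bounded, independent, and uniform on intervals of length at least $\epsilon_m$. The variable $\theta$ is bounded and has a bounded density. Hence, for scalars or vectors $a,b$,

$$E|\theta a+b|^{-1/2}\le C(|a|+|b|)^{-1/2}.\tag{17}$$

For a fixed row vector $\omega$, the coefficient of $x_{j,t+1}$ in $\omega A_{j,t+1}(x_{j,t+1},x_{j,t})^T$ is $\omega_1\theta+\omega_2$. Conditioning on $\theta$ and then using (17) gives, for any set $I\subset\mathbb R$,

$$P\Big(\omega A_{j,t+1}\binom{x_{j,t+1}}{x_{j,t}}\in I\;\Big|\;\mathcal G_t\Big)\le C\big(\operatorname{vol}(I)/|\omega|\big)^{1/2}.\tag{18}$$

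The set $I$ may also depend on all random numbers other than the $j$-th coordinate of $u_t$, provided that $\operatorname{vol}(I)$ is replaced by a fixed upper bound.

**Step 3: the particle wins a step.** Define the *shadow swarm* by deleting particle $i$ at step $t$ and keeping all other random numbers. It is independent of $u_t$ and of the later matrices of particle $i$, given $\mathcal G_t$. It agrees with the rest of the true swarm until $i$ wins a step.

Put $k_3=(h+1)k_2$. Let $W$ be the event that $i$ wins a step in $[t,\min(S+k_3,\bar t))$. Let $W'$ be the event that $S+k_3\le\bar t$, that the shadow has at most $h$ successes in the $k_3$ steps from $S$, and that its best value at time $S+k_3$ is at least $(r/M)^2$. Step 1 and the choice of $C_0$ give

$$P(W)+P(W')\ge\gamma/3.\tag{19}$$

On $W'$, one of the $h+1$ blocks of $k_2$ steps from $S$ contains no shadow success. Let $S'$ be the start of the first such block. Let $j^*$ maximise $|\partial_jf|$ at the shadow best at time $S'$. By (9), this maximum is at least $cr/M$.

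Both $W'$ and $j^*$ are determined by $S$ and the shadow. The coordinates' matrices are exchangeable, and $S$ is symmetric in them. So, with probability at least $P(W')/n$, the event $W'$ occurs and $\|\Pi_{j^*,S-1}\|=Q_{S-1}$. In that case $\|\Pi_{j^*,S}\|\ge c\lambda r$.

By (15) and (18), there are constants $\bar Y$ and $\delta$, independent of $\lambda$, such that outside an event of probability $\gamma/(12n)$ both of the following hold:

- $Y_S\le\bar Y$;
- the first term of (16), at $j=j^*$ and $s=S$, has norm at least $\delta\|\Pi_{j^*,S}\|$.

Since $S'-S\le k_3$, these bounds persist to time $S'$ up to constant factors. Unless $i$ has already won, its amplitudes at $S'$ therefore satisfy
$$a_{j^*}\ge c\delta\lambda r-C\bar Yr\ge r,\qquad\max_ja_j\le C(\lambda+\bar Y)r,$$
once $\lambda$ is fixed large enough. By (11), it then wins within $k_2$ steps with probability at least $c$. Thus
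$$P(W)\ge c\big(P(W')-\gamma/12\big),$$
and (19) gives $P(W)\ge c_W$ for a constant $c_W>0$.

**Step 4: the improvement is substantial.** On $W$, particle $i$ first enters $\{f<F_t\}$ at some time $s\le S+k_3$. It remains to show that this entry rarely lies in the shell $\{(1-\eta)F_t<f<F_t\}$. By strong convexity, a line parallel to an axis meets the shell in length at most $C\sqrt\eta\,r$.

Up to the first entry, the particle follows (3) with its personal best fixed at $\hat y_t$ and the global best supplied by the shadow. Continue this auxiliary trajectory for all times. For it, the remainder in (16) does not depend on $u_t$, and each coordinate of $u_t$ affects only the corresponding coordinate of the position.

Let $\omega_s$ be a first row of largest norm among the $\Pi_{j,s}$. Given the shadow and the matrices from step $t+2$ onwards, (18) bounds the probability of lying in the shell at time $s\ge t+2$ by
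$$C\eta^{1/4}(r/|\omega_s|)^{1/2}.$$
The times $t+1$ and $t+2$ contribute at most $C\eta^{1/4}$ in total.

For $s\ge t+3$, the first row of $\Pi_{j,s}$ is $\theta$ times the first row of $\Pi_{j,s-1}$, minus $w$ times its second row. By (17), the expectation of $|\omega_s|^{-1/2}$ given the earlier matrices is at most $CQ_{s-1}^{-1/2}$. Those matrices also determine whether $s\le S+k_3$. By (14), and since $Q_s\ge cr$ for $S\le s\le S+k_3$, the total probability is at most
$$C\eta^{1/4}\Big(1+E\sum_{t+2\le s<S+k_3}(r/Q_s)^{1/2}\Big)\le C\eta^{1/4}.$$

Choose $\eta$ so that this is at most $c_W/2$. Then, with probability at least $c_W/2$, particle $i$ wins a step before $\bar t$ and $F_{\bar t}\le(1-\eta)F_t$. ■
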